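# The Exact Worst-Case Throughput of Distance-Weighted Backpressure on Fixed Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much throughput weighted backpressure (BP) can lose by favoring links close to the destination. Routes are fixed, interference is one-hop, and link capacities may differ. The queue difference of a link $k$ hops from the destination is scaled by a static weight $\omega(k)$, where $\omega$ is positive and nonincreasing and $\omega(k+1)/\omega(k)\to1$. For every such profile, the fraction of the capacity region guaranteed on all networks is exactly $\rho=\lim_k\omega(k)/\omega(1)$. Thus doubling only the weight of the last hop can halve the stable load, and inverse-distance weights guarantee no positive fraction. With logarithmic utilities and suitable initial backlogs, the loss persists under primal-dual congestion control: every flow obtains at most $\rho+\varepsilon$ times its optimal rate, however large the utility scaling parameter is. The examples are large networks that oscillate so that essentially one flow delivers at a time.**

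***Index Terms*—Backpressure algorithm, congestion control, instability, throughput bounds, wireless multihop networks.**

## I. INTRODUCTION

Backpressure scheduling stabilizes a wireless multihop network throughout the interior of its capacity region [3], but takes no account of delay, cost or trust. Stai, Papavassiliou and Baras [1] bring such metrics into the scheduler by multiplying each queue difference by a (link, destination) weight. One of their main applications reduces delay by prioritizing links near the destination.

The weights come with a weaker guarantee. The usual drift argument covers only the fraction $w_{\min}/w_{\max}$ of the capacity region. As [1] points out, a guarantee of this kind is only a lower bound.

There are good reasons to expect more when weights are static and routes are fixed. The weights can then send no packet along a wasteful path. If they are constant along each route, nothing is lost at all. Moreover, inside the capacity region the queues cannot overflow at steady rates (Proposition 1). We show that the guarantee nevertheless cannot be improved.

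### A. Paper Contribution and Structure

We consider one-hop interference and the distance profiles described in the abstract. For each profile with $\rho<1$ and each $\varepsilon>0$, we construct bipartite networks with link-disjoint fixed routes and prove the following.

1) With Poisson arrivals at no more than $\rho+\varepsilon$ times a feasible rate vector, the backlog of the initially empty network tends to infinity almost surely, under any tie-breaking rule (Theorem 1). The guaranteed fraction is therefore exactly $\rho$, profile by profile.

2) With primal-dual congestion control, logarithmic utilities and suitable initial backlogs, the same factor is lost by all flows simultaneously (Theorem 2).

The networks have many flows, long routes and three different link capacities. We make no claim for unit capacities or bounded route length.

Section II reviews earlier work and Section III gives the model. Section IV presents the networks and their instability, and Section V treats congestion control. Section VI discusses particular weights, and Section VII concludes.

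## II. RELATED WORK

Scaling each *queue* by a constant preserves throughput optimality, because the constants can be absorbed in a quadratic Lyapunov function [6]. Scaling *queue differences* was proposed in [2] and combined in [1] with a controller based on [4]. These two papers are the closest to ours. They give sufficient conditions for stability and simulations showing a loss, but no matching bound. Their scheduler is an approximate max-weight rule, and general guarantees for such rules appear in [5], [6]. The positive half of our result is this known guarantee. Our contribution is the converse.

Oscillatory instability below capacity goes back to Kumar and Seidman [7] and Rybko and Stolyar [8]. It is often explained by a *virtual station*, a set of classes at different servers that cannot be served together [9]. We borrow this idea, and our layout is a many-flow version of the network in [8]. Nearest-to-go priority is known to be unstable at arbitrarily low rates under adversarial arrivals [10]. None of these policies uses queue differences.

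Among queue-based rules, Bramson, D'Auria and Walton [11] proved that MaxWeight can be transient on a subcritical multihop network, following a fluid example of Andrews and Zhang [12]. MaxWeight ignores the downstream queue, and subtracting that queue, as BP does, removes the instability. Here the subtraction is kept, and the oscillation must persist all the way down to the load at which the drift argument applies. We pass from one growing cycle to divergence by summing failure probabilities, as in [11].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model and Assumptions

Time is slotted and queues take nonnegative real values. Flow $f$ follows a simple path from its source $s_f$ to its own destination. Each node on the path keeps a queue for $f$, and the queue at the destination is zero.

A *hop* $e$ is a link $(i,j)$ on the route of a flow $f$. It has capacity $c_e$, weight $w_e>0$ and differential $z_e=q_i^f-q_j^f$. In each slot, the scheduler of [1] selects a set of hops with $z_e\ge0$, no two sharing a node, that maximizes $\sum w_ec_ez_e$. Ties may be broken in any way that does not anticipate arrivals. A selected hop moves $y_e=\min(c_e,q_i^f)$, and $y_e=0$ on other hops. Then $X_f(t)$ new packets join the source queue $q_{s_f}$. We write $N(t)$ for the total backlog.

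A vector $(\nu_e)$ of hop rates is *feasible* if it is a convex combination of the service vectors of matchings. In a bipartite network this holds exactly when $\sum_{e\ni i}\nu_e/c_e\le1$ at every node $i$. The capacity region $\Lambda$ consists of the flow rates that induce feasible hop rates.

We use three elementary facts. First, $z_ey_e\ge0$, and for every feasible $\nu$,

$$\sum_e w_ez_ey_e\ \ge\ \sum_e w_ez_e^+\nu_e-D,\qquad D=\sum_e w_ec_e^2. \tag{1}$$

Indeed, a selected hop with $y_e<c_e$ has $z_e<c_e$. Second, with $\Delta$ denoting the change over one slot,

$$\Delta\tfrac12\|q\|^2=\sum_f q_{s_f}X_f-\sum_e z_ey_e+\tfrac12\|\Delta q\|^2. \tag{2}$$

Third, let $C$ be the largest capacity, and call a state *regular* if $z_e\ge-2C$ for all $e$. Regularity is preserved, since a negative differential cannot fall and any other falls by at most $2C$. In a regular state, a queue on a route of $H$ hops exceeds any upstream queue by at most $2CH$.

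### B. Problem Formulation

A *profile* is a positive nonincreasing sequence $\omega$ with $\omega(k+1)/\omega(k)\to1$. The last condition is automatic if the weights are bounded away from zero, as in [1]. A hop has weight $\omega(k)$ when it is the $k$-th hop from the end of its route. Put

$$\rho=\lim_{k\to\infty}\omega(k)/\omega(1).$$

Until Section V, arrivals are independent Poisson variables and the network starts empty. It is *stable* if the time average of $\mathbb E N(t)$ is bounded. We seek the supremum $\eta(\omega)$ of the $\theta\in[0,1]$ for which every network is stable at all arrival rates in $\theta\Lambda$.

Part (a) below is the known guarantee, and gives $\eta(\omega)\ge\rho$. Part (b) shows that a matching example cannot be a steady overflow.

**Proposition 1:** Let the weights be static and the arrival rates lie in $\theta\Lambda$.

(a) If $\theta<w_{\min}/w_{\max}$, the network is stable.

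(b) If $\theta<1$, then almost surely $q(t)/t$ does not converge to a nonzero limit.

*Proof:* Write the rates as $\theta\nu$ with $\nu\in\Lambda$, and discard flows of rate zero. Differentials telescope along routes, so (1) gives

$$\sum_e z_ey_e\ge\frac{w_{\min}}{w_{\max}}\sum_f\nu_fq_{s_f}-\frac{D}{w_{\max}}. \tag{3}$$

For (a), equations (2) and (3) bound the time-averaged expected source queues. Regularity bounds the other queues.

For (b), suppose that $q(t)/t$ converges. Then $z_e(t)/t\to\zeta_e\ge0$, and the time average of $y_e$ tends to some $\mu_e\le\theta\nu_e$, where $\nu_e=\nu_f$ on route $f$. Dividing (1) by $t$ and averaging gives $\sum w_e\zeta_e\mu_e\ge\sum w_e\zeta_e\nu_e$. Hence $\zeta=0$ and $q(t)/t\to0$. ∎

## IV. WORST-CASE NETWORKS

### A. Construction

Fix a profile with $\rho<1$ and $\varepsilon>0$. Let $\kappa=1/\rho$ if $\rho>0$, and take any $\kappa>\max(1,2/\varepsilon)$ otherwise. Choose $0<\delta\le1/40$ and $n\ge64$ so that, with $\beta=1-\delta$ and $c=\beta\kappa$,

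$$c>1,\qquad (1+13\delta)\Big(\frac2n+\frac1c\Big)\le\rho+\varepsilon. \tag{4}$$

The remaining parameters are an integer $A$, an odd integer $M\ge2n$, an integer $J\ge0$ and a capacity $C\ge2c$. Links of capacity $C$ are called *fast*.

There are $n$ flows and $n+1$ *hubs*, numbered $0,\dots,n$. Every other node belongs to a single route. Route $f$ consists of the following parts, in order.

1) The *first store* is a path of $AM$ nodes joined by fast links. It begins at the source.

2) The *transit section* leads to the second store through all hubs except hub $f$, with one private relay between consecutive hubs. Its $2n$ links have capacity $2c$.

3) The *second store* is a path of $M$ nodes joined by fast links.

4) The *exit link* has capacity $1$ and enters hub $f$.

5) The *tail* is a path of $J$ fast links from hub $f$ to the destination. If $J=0$, hub $f$ is the destination.

Consecutive hubs on a route are an even distance apart, so the network is bipartite. Its node constraints are symmetric in the flows. They show that the largest feasible common rate $\lambda^*$ is at least $1/(2+n/c)$. By (4),

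$$(1+13\delta)/n\le(\rho+\varepsilon)\lambda^*. \tag{5}$$

Multiplying all weights by a constant does not affect the scheduler. In analyzing it, we normalize the exit weight $\omega(J+1)$ to $\kappa$. We take $(M,J)$ along a sequence on which $M\to\infty$ and all normalized transit weights tend to $1$:

- If $\rho>0$, take $J=0$.
- If $\rho=0$, let $J\to\infty$ and take the least odd $M$ with $\omega(J+M+1)\le\omega(J+1)/\kappa$. The condition $\omega(k+1)/\omega(k)\to1$ gives both properties.

The mechanism is as follows. A flow with a full second store keeps its exit link active, and so occupies a hub that every other flow must cross. Its own traffic crosses the remaining hubs freely. When its backlog has fallen slightly, another flow breaks through and takes over this role. The network then delivers about one packet per slot, although it could deliver about $\kappa$.

### B. Study of the Queue Instability

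**Theorem 1:** Let $\omega$ be a profile with $\rho<1$, and let $\varepsilon>0$. There is a network of the above form and a rate $\lambda\le(\rho+\varepsilon)\lambda^*$ with the following property. If it starts empty and each flow has independent Poisson arrivals of rate $\lambda$, then $N(t)\to\infty$ almost surely, and $\liminf N(t)/t>0$ with positive probability. Consequently,

$$\eta(\omega)=\rho\quad\text{for every profile }\omega.$$

The proof needs two lemmas. The first describes one takeover in a fluid model, and the second transfers it to the slotted network.

Let $\sigma=1/A$. The fluid model has levels $a_f,b_f\ge0$ for the two stores, a transit rate $u_f$ and an exit rate $v_f$. With $U=\sum_f u_f$, the hub constraints define

$$P=\{(u,v)\ge0:\ U\le c,\ \ v_f+(U-u_f)/c\le1\ \text{ for all } f\}.$$

A *fluid solution* is a nonnegative Lipschitz path $(a,b)$ on $[0,1]$ such that, almost everywhere,

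$$\dot a_f=\phi(a_f)-u_f,\qquad \sigma\dot b_f=u_f-v_f, \tag{6}$$

where $(u,v)$ maximizes over $P$ the function

$$\Phi(u,v)=\sum_f\big[(a_f-b_f)u_f+\kappa b_fv_f\big]. \tag{7}$$

The arrival function is either $\phi\equiv\ell$ or $\phi(a)=[\ell/a]$. Here $1/(4n)\le\ell\le4/n$, and $[\cdot]$ denotes projection on $[1/(8n),1]$. The second choice is used in Section V.

Let $\gamma_i=2^{i-n}\delta^2/(16n)$. The levels are *staggered* in the order $1,\dots,n$ if

$$\begin{gathered}a_i-a_{i+1}\ge\gamma_ia_1\quad(1\le i<n),\\ a_n\ge\beta a_2,\qquad a_n\ge\beta^2a_1,\qquad b_g\le\sigma a_1\quad(g\ge2).\end{gathered} \tag{8}$$

**Lemma 1:** Let $\sigma$ be sufficiently small in terms of $\kappa,\delta,n$. Every fluid solution starting from (8) with $b_1\le a_1=1$ has a time $\tau^*\in[\delta/2,6\delta]$ such that:

(i) at $\tau^*$, the inequalities (8) hold strictly for the order $2,\dots,n,1$;

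(ii) $|a_f-1|\le4\delta$ on $[0,\tau^*]$ for every $f$;

(iii) $\big|\int_0^{\tau^*}\sum_f v_f\,d\tau-\tau^*\big|<\delta\tau^*$.

*Proof:* See Appendix A. ∎

Fix $A$ so that Lemma 1 applies and $\sigma\le\delta/4$. In the slotted network, given a scale $r$, let $a_f$ and $b_f$ be the mean queues in the two stores divided by $r$, and put $L=AMr$. A state is *good at scale $r$* if it is regular and, after relabeling the flows, satisfies (8) with $a_1=1$.

Let $W$ be the total backlog upstream of the exit links, and $H$ the route length. In a good state with $r\ge2CH$, each queue beyond a first store is at most $2r$. Therefore

$$(1-2\delta)nL\le W\le(1+\delta)nL. \tag{9}$$

We consider two kinds of input over the next $L$ slots.

**(P)** Here $\ell=(1+3\delta)/n$. Each flow satisfies $\sum_{t<L}X_f(t)^2\le2L$, and $\big|\sum_{s<t}X_f(s)-\ell t\big|\le L/M$ for all $t\le L$.

**(C)** Here $X_f(t)=x_f(t)\in[1/(8n),1]$, where

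$$x_f(t+1)=\Big[x_f(t)+\alpha\Big(\frac K{x_f(t)}-\omega(1)\,q_{s_f}(t)\Big)\Big],\qquad \frac{\alpha_0}{K^2}\le\alpha\le\frac1{64n^2K}, \tag{10}$$

and $\ell:=K/(\omega(1)r)$ lies in $[1/(4n),4/n]$. The constant $\alpha_0>0$ is fixed in advance.

**Lemma 2:** There are $M,J,C$ and $r_0\ge2CH$ with the following property. Start from a good state at scale $r\ge r_0$, with input (P) or (C) and any tie-breaking. Then there is a slot $t\in[\delta L/3,6\delta L]$ such that:

(i) the state at $t$ is good at some scale;

(ii) the total traffic on exit links before $t$ lies between $(1-\delta)t$ and $(1+\delta)t$;

(iii) each flow's arrivals before $t$ lie between $(1-5\delta)\ell t$ and $(1+5\delta)\ell t$, and under (P) the total arrivals are at least $(1+2\delta)t$.

*Proof:* See Appendix B. ∎

We call the interval up to the first such slot a *phase*. Its end is a stopping time.

*Proof of Theorem 1:* Take the network of Lemma 2 and $\lambda=(1+3\delta)/n$. By (5), $\lambda\le(\rho+\varepsilon)\lambda^*$.

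Start from a good state with $W$ large, so that $r\ge r_0$. By the Kolmogorov and Chebyshev inequalities and (9), condition (P) fails with probability at most $G_0/W$, where $G_0$ depends only on the network. If (P) holds, a phase of length $t$ increases $W$ by at least

$$\delta t\ge\delta^2L/3\ge\delta^2W/(6n).$$

The failure probabilities of successive phases are thus bounded by a geometric series. If the initial $W$ is large enough, all phases succeed with probability at least $1/2$.

On that event, the phase endpoints $t_j$ satisfy $W(t_j)\ge\delta t_j$ and $t_{j+1}-t_j\le W(t_j)$. By (ii), $W\ge W(t_j)/2$ throughout $[t_j,t_{j+1}]$. Hence $\liminf N(t)/t>0$.

Now take any regular state with $N\le R$. Suppose that in one slot each flow $f$ receives exactly $\lceil(1-(f-1)\delta/n)Q\rceil$ packets. For $Q=Q(R)$ large, the resulting state is good and its $W$ is as large as required. So whenever $N(t)\le R$, the conditional probability of linear divergence is at least some $p(R)>0$. This includes the empty state.

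By Lévy's zero-one law, $N\to\infty$ almost surely on the event that $N(t)\le R$ infinitely often. That event is therefore null for every $R$, which proves almost sure divergence. Together with Proposition 1(a), this gives $\eta(\omega)=\rho$. ∎

## V. ANALYSIS OF THE CONGESTION CONTROLLER

Recursion (10) is the primal-dual controller of [1], [4] for maximizing $K\sum_f\log x_f$ over $\Lambda$. By symmetry and strict concavity, the optimum on our networks gives every flow the rate $\lambda^*$.

In [1], the source rates are shown to approach a neighborhood of the optimum whose size depends on $K$ and on the weights. The next theorem shows how large this neighborhood must remain as $K\to\infty$.

**Theorem 2:** Let $\omega$ be a profile with $\rho<1$, and let $\varepsilon,\alpha_0>0$. Consider the network of Lemma 2 under the controller (10). For every sufficiently large $K$ there is a nonempty open set of initial backlogs from which, for any initial rates in $[1/(8n),1]$ and any tie-breaking, the queues remain $O(K)$ and

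$$\limsup_{T\to\infty}\frac1T\sum_{t<T}x_f(t)\le(\rho+\varepsilon)\lambda^*\qquad\text{for every }f.$$

*Proof:* See Appendix C. ∎

For $\rho>0$ and $\alpha=\alpha_0/K^2$, the argument for imperfect scheduling [5] shows that the factor cannot be lowered. Let $x^*$ be the optimum on any network with $n$ flows. Suppose that the entries of $\rho x^*$ lie in the projection interval and that the queues remain $O(K)$. By (2), (3) and (10),

$$\Delta\Big(\frac{\|x-\rho x^*\|^2}{2\alpha}+\frac{\omega(1)}2\|q\|^2\Big)\le K\sum_f\Big(1-\frac{\rho x_f^*}{x_f}\Big)+O(1).$$

The long-run average of $\sum_f\rho x_f^*/x_f$ is therefore at most $n+O(1/K)$. By Jensen's inequality, for large $K$ the flows cannot all average less than $(\rho-\varepsilon)x_f^*$.

## VI. CONSEQUENCES FOR THE WEIGHTS' ASSIGNMENT

### A. Example 1: Weights for Delay

The profile $\omega(k)=1+1/k$ guarantees exactly half of the capacity region. So does the profile that doubles the last hop and leaves all other hops unchanged. Changing the weights gradually, or on few links, thus gives no protection in the worst case.

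For $\omega(k)=k^{-p}$ with any $p>0$, no positive fraction is guaranteed. These statements concern hop distance. We do not analyze the particular hyperbolic-distance weights of [1].

### B. Example 2: Weights for Trust

Our routes are link-disjoint, so the weights can also be read as link attributes. Suppose that a link into the packet's destination has trust $1$ and every other link has trust $\rho\in(0,1)$. The guaranteed fraction is then exactly $\rho$. With fixed routes, this loss buys no improvement in the trustworthiness of any path.

## VII. CONCLUSION

For every distance profile considered here, the weight ratio is the exact worst-case throughput of weighted BP on fixed routes under one-hop interference. The loss comes from an oscillation that congestion control need not remove. Any better guarantee for these weights must restrict the network further, for instance through its route lengths, link capacities or number of flows.

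## APPENDIX A
## PROOF OF LEMMA 1

Implied constants and the constant $c_1>0$ depend only on $\kappa,\delta,n$. Always $|\dot a_f|\le c$ and $\dot a_f\le1$. On $[1/2,2]$, the function $\phi$ is nonincreasing and $1$-Lipschitz, with values in $[1/(8n),1/8]$.

Define

$$S_f=\beta a_f+\delta b_f,\qquad S=\max_fS_f,\qquad B=\sum_fb_f.$$

Call $f$ a *leader* if $S_f=S$. A maximizer of (7) has $v_f=1-(U-u_f)/c$ whenever $b_f>0$. Substituting this gives

$$\Phi=\kappa B+\beta^{-1}\sum_f(S_f-B)u_f.$$

Hence only leaders have $u_f>0$. Moreover, $U=c$ if $S>B$, and $U=0$ if $S<B$. At almost every time, $\dot S=\dot S_f$ for each leader $f$.

*Claim 1: While nonzero, $|S-B|$ decreases at rate at least $c_1/\sigma$. In particular, the equality $S=B$ persists once reached.*

If $S>B$, then $v_g\le u_g/c$ for all $g$. So all $\dot b_g\ge0$ and $\sigma\dot B\ge c-1$. Thus

$$\dot S-\dot B\le1-\beta\dot B\le1-\beta(c-1)/\sigma.$$

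If $S<B$, then all $\dot b_g\le0$, and some $b_g>0$ has $v_g=1$. Thus $\dot S-\dot B\ge-\beta\dot B\ge\beta/\sigma$. This proves the claim.

*Claim 2: If $S=B$ and $f$ is the only leader, it remains the only leader until $b_f=a_f$ and all other $b_g$ vanish. This takes time $O(\sigma)$.*

Let $B'=B-b_f$. The equality $S_f=B$ reads $B'=\beta(a_f-b_f)$. Suppose that $f$ is the only leader and $B'>0$, and put $p=-\sigma\dot B'$. The other flows have $u_g=0$, so $p\ge1-u_f/c$. Also,

$$p=\beta\sigma(\dot b_f-\dot a_f)\ge\beta(u_f-1-\sigma).$$

Eliminating $u_f$ gives $(c+1/\beta)p\ge c-1-\sigma$, so $p\ge c_1$. For small $\sigma$ and $g\ne f$,

$$\dot S_f=\dot a_f+\delta p/(\beta\sigma)>1\ge\dot S_g.$$

The lead therefore grows until $B'=0$, which happens within time $O(\sigma)$. This proves the claim.

*Stage 1: Flow 1 takes control.* While flow 1 is the only leader, the other $b_g$ do not increase. So

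$$S_1-S_g\ge\beta(a_1-a_g)-\sigma\ge\beta\gamma_1-2c\tau-\sigma.$$

Flow 1 is thus the only leader for a time bounded below independently of $\sigma$. By Claims 1 and 2, at some $\tau_1=O(\sigma)$ we have $S=B=b_1=a_1$.

*Stage 2: Only flow 1 is served.* Let $\tau_2$ be the first time at which another flow is a leader. On $[0,\tau_2]$ we have $\dot a_g=\phi(a_g)$ for $g\ge2$, so these levels keep their order. On $[\tau_1,\tau_2]$,

$$b_1=a_1,\quad v_1=1,\quad(1+\sigma)\dot a_1=\phi(a_1)-1,\quad b_g=v_g=0\ \ (g\ge2).$$

Hence $\tau_2$ is the time at which $a_1=\beta a_2$. By (8), the difference $a_1-\beta a_2$ starts in $[\delta,3\delta]$. After $\tau_1$ it decreases at a rate in $[3/4,9/8]$. Thus $\tau_2\in[\delta/2,5\delta]$, and up to $\tau_2$ all $a_f$ lie in $[\beta^3,1+\delta]$.

Since $\phi$ is $1$-Lipschitz, at time $\tau_2$ we have

$$a_i-a_{i+1}\ge e^{-5\delta}\gamma_i=2e^{-5\delta}\gamma_{i-1}\qquad(2\le i<n). \tag{11}$$

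The difference $a_n-\beta a_2$ starts nonnegative and has derivative $\phi(a_n)-\beta\phi(a_2)\ge\delta/(8n)$. So at time $\tau_2$,

$$a_n-a_1=a_n-\beta a_2\ge\delta^2/(16n)=2\gamma_{n-1}. \tag{12}$$

Also $a_1=\beta a_2$ exceeds both $\beta a_3$ and $\beta^2a_2$. Together with (11) and (12), this gives the conditions on $a$ in (8) for the order $2,\dots,n,1$, with margins independent of $\sigma$.

*Stage 3: Flow 2 takes over.* Choose $0<\xi\le\sigma$ so small that on $I=[\tau_2,\tau_2+\xi]$ no flow $g\ge3$ is a leader, $b_1>0$, and

$$\phi(a_1)-\beta\phi(a_2)\le3\delta/8.$$

The last condition can be met because the left side at $\tau_2$ is at most $(1/\beta-\beta)/8<3\delta/8$. On $I$ we have $b_g=u_g=0$ for $g\ge3$.

Suppose that flow 1 is a leader at the end of $I$. There, $S_1=B\ge S_2$ reads

$$\beta(a_1-b_1)=b_2,\qquad\beta(a_2-b_2)\le b_1.$$

It follows that

$$a_1-\beta a_2\ge(1/\beta-\beta)b_2\ge0. \tag{13}$$

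The left side is $O(\xi)$. So $b_2$ and $b_1=a_1-b_2/\beta$ have both changed by $O(\xi)$ over $I$. Writing bars for averages over $I$, (6) gives $\bar u_f-\bar v_f=O(\sigma)$ for $f=1,2$.

Hub 1 is saturated on $I$, because $b_1>0$. The constraints at hubs 1 and 2 therefore yield

$$\bar u_1+\bar u_2/c=1+O(\sigma),\qquad\bar u_2+\bar u_1/c\le1+O(\sigma).$$

As $c>1$, we get $\bar u_2\le\bar u_1+O(\sigma)$ and $\bar u_1\ge1/2-O(\sigma)$. At the end of $I$, then,

$$\frac{a_1-\beta a_2}{\xi}\le\frac{3\delta}8-\bar u_1+\beta\bar u_2\le-\frac\delta8+O(\sigma)<0,$$

which contradicts (13).

So flow 2 is the only leader at the end of $I$. By Claim 2, at some $\tau^*=\tau_2+O(\sigma)$ all $b_g$ with $g\ne2$ vanish. The levels $a_f$ have moved by only $O(\sigma)$ since $\tau_2$, which proves (i) and (ii). Finally, $\sum_fv_f\le n$ always, and $\sum_fv_f=1$ outside a subset of $[0,\tau^*]$ of measure $O(\sigma)$. This proves (iii). ∎

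## APPENDIX B
## PROOF OF LEMMA 2

*Step 1: The stores are nearly level.* Let

$$\Omega(t)=r^{-1}\sum_{e\text{ fast}}|z_e(t)|.$$

Each queue in a store is within $r\Omega$ of the store's mean, and each queue in a tail is at most $r\Omega$.

In this step, $G$ denotes constants that may depend on $M$, $J$ and the weights, but not on $C$ or $r$. Assume $r\ge C^2$. Under either input, $\sum_{t<L}X_f^2\le2L$, and all queues are at most $Gr$ up to time $L$. Summing (2) gives

$$\sum_{t<L}\sum_ez_ey_e\le Gr^2+GC^2r\le Gr^2.$$

Apply (1) to the schedule consisting of a single fast hop $e$, and use $z_e\ge-2C$. This gives $\sum_{t<L}|z_e|\le Gr^2/C$. As $\Omega\le G$, we obtain $L^{-1}\sum_{t<L}\Omega^2\le G/C$.

Let $\Gamma$ be $H$ times the largest normalized weight. For each $(M,J)$, choose $C$ so large that

$$\frac1L\sum_{t<L}(\Gamma\Omega(t))^2\le\frac1M, \tag{14}$$

and put $r_0=M\Gamma C^2$.

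Suppose that the lemma fails for every $(M,J)$ in our sequence, and choose a violating trajectory for each. We show that a subsequence converges to a fluid solution. From now on, implied constants are independent of $M$, and limits are taken as $M\to\infty$. In particular, $D=o(r)$ and $CH=o(r)$.

*Step 2: Passage to the limit.* Rescale time by $\tau=t/L$, and pass to a subsequence on which the type of input is fixed and $\ell$ converges.

The levels $a_f$ are $O(1)$. By regularity, all queues from the last node of a first store onward are $O(r)=o(L)$, and $b_f\le a_f+o(1)$.

The cumulative traffic on each transit or exit hop, divided by $L$, is Lipschitz in $\tau$ after interpolation, uniformly in $M$. Along a further subsequence these functions, the cumulative arrivals and $(a,b)$ converge uniformly. All transit hops of flow $f$ have the same limit, because the queues between them are $o(L)$. Call its derivative $u_f$, and call the derivative for the exit hop $v_f$.

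The hub constraints give $(u,v)\in P$. Conservation in the stores gives (6), once the limiting arrival rate is identified. Under (P), this rate is $\ell$.

Under (C), put $\chi=\alpha K\le(8n)^{-2}$. On $[1/(8n),1]$, the map

$$x\mapsto\big[x+\chi(1/x-a/\ell)\big]$$

is a contraction with factor $1-\chi$ and fixed point $\phi(a)=[\ell/a]$. Recursion (10) applies this map with $a=q_{s_f}/r=a_f+O(\Omega)$. Since $\phi$ is Lipschitz and $\Delta a_f=O(1/L)$, the error $d(t)=|x_f(t)-\phi(a_f(t))|$ satisfies

$$d(t+1)\le(1-\chi)d(t)+O(\chi\Omega(t))+O(1/L).$$

Here $\chi L\ge\alpha_0AM/(\omega(1)\ell)\to\infty$. Summing and using (14) gives $L^{-1}\sum_{t<L}d(t)\to0$. The limiting arrival rate is thus $\phi(a_f)$.

*Step 3: Fast hops contribute negligibly to (1).* For a store with mean queue $\bar q$, put $E=\frac12\sum_i(q_i-\bar q)^2$. Then $E\le Hr^2\Omega^2$. Let $y_{\rm in}$ and $y_{\rm out}$ be the traffic entering and leaving the store. The mean minimizes the sum of squared deviations, so

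$$\Delta E\le r\Omega\,(y_{\rm in}+y_{\rm out})-\sum_{e\text{ in store}}z_ey_e+O(HC^2+y_{\rm in}^2).$$

The same holds for a tail, with $\bar q$ replaced by $0$ and $y_{\rm out}$ omitted.

By (14), some slot $t_1\le L/M+1$ has $\Gamma\Omega(t_1)\le1$. Sum the inequality from $t_1$ onward and multiply by the largest weight. Using the Cauchy–Schwarz inequality, (14) and $\sum_t(y_{\rm in}^2+y_{\rm out}^2)=O(L)$, we get

$$\sum_{t_1\le t<L}\ \sum_{e\text{ fast}}w_ez_ey_e=O\big(r^2+rLM^{-1/2}+\Gamma C^2L\big)=o(rL). \tag{15}$$

Every term is nonnegative, so the bound also holds on subintervals.

*Step 4: The limit maximizes $\Phi$.* Fix $0<\tau'<\tau''<1$. Sum (1) over $\tau'L\le t<\tau''L$ and divide by $rL$.

On transit hops $z_e=O(r)$ and $y_e=O(1)$, so their weights may be replaced by $1$ in the limit. For flow $f$, let $i_0$ and $i_1$ be the store nodes at the two ends of the transit section. Then

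$$\sum_{e\text{ transit}}z_ey_e=q_{i_0}y_{\rm first}-q_{i_1}y_{\rm last}-\sum_{i\text{ interior}}q_i\,\Delta q_i.$$

Since $q_i\Delta q_i=\frac12\Delta(q_i^2)-\frac12(\Delta q_i)^2$, the last term sums over time to $O(r^2+L)=o(rL)$. Also $q_{i_0}/r=a_f+O(\Omega)$ and $q_{i_1}/r=b_f+O(\Omega)$. The transit section therefore contributes $\int(a_f-b_f)u_f$ in the limit.

The exit hop has $z_e/r=b_f+O(\Omega)$ and contributes $\kappa\int b_fv_f$. With (15), the left side of (1) tends to $\int_{\tau'}^{\tau''}\Phi(u,v)\,d\tau$.

Now fix $(u',v')\in P$. Assign rate $u_f'$ to the transit hops of flow $f$, rate $v_f'$ to its exit hop, and rate $0$ to fast hops. All node constraints hold, so this vector is feasible. Using it in (1), with $z_e^+\ge z_e$, gives

$$\int_{\tau'}^{\tau''}\Phi(u,v)\,d\tau\ge\int_{\tau'}^{\tau''}\Phi(u',v')\,d\tau.$$

Lebesgue differentiation, applied to the finitely many vertices of $P$, shows that $(u,v)$ maximizes $\Phi$ almost everywhere.

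The limit is thus a fluid solution satisfying the hypotheses of Lemma 1. Take $t=\lfloor\tau^*L\rfloor$. For large $M$, the strict inequalities in parts (i) and (iii) of Lemma 1 give conclusions (i) and (ii) of Lemma 2. Part (ii) of Lemma 1 gives $|\phi(a_f)/\ell-1|<5\delta$, and under (P) we have $n\ell=1+3\delta$. This gives conclusion (iii), contradicting the choice of the trajectories. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Let $W_K=n^2AMK/\omega(1)$. In a good state at scale $r\ge r_0$, (9) gives

$$(1-2\delta)W_K/W\le n\ell\le(1+\delta)W_K/W. \tag{16}$$

Consider the good states with $W_K/3\le W\le3W_K$. For large $K$ their scales exceed $r_0$. They also contain an open set, since source backlogs proportional to $1-(f-1)\delta/n$, with all other queues small, satisfy (8) strictly. By (16), $n\ell\in[1/4,4]$ in these states, so Lemma 2 applies.

A phase changes $W$ by at most $L\le W/60$. If $W\le W_K/2$, then $n\ell\ge1.9$, and Lemma 2 shows that the phase increases $W$. If $W\ge2W_K$, then $n\ell\le0.52$, and the phase decreases $W$. Hence every phase ends in the same set of good states. The phases continue forever, and their lengths and all queues are $O(K)$.

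Up to the end $t_j$ of the $j$-th phase, total arrivals are at most $(1+\delta)t_j+3W_K$. In every phase, each flow receives a share of at most $(1+5\delta)/((1-5\delta)n)$ of the arrivals. Since phase lengths are bounded,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}x_f(t)\le\frac{(1+\delta)(1+5\delta)}{(1-5\delta)n}\le\frac{1+13\delta}{n}.$$

By (5), this is at most $(\rho+\varepsilon)\lambda^*$. ∎
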